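# The Guaranteed Throughput of the Alignment Bottleneck

Claude

*Autonomous unpublished manuscript*

## Abstract

Cao (2025) models human feedback as a cascade $U\to H\to Y$ from values to judgments to reports, and bounds the information delivered by the smaller of the two stage capacities. We ask how much information the two capacities *guarantee* when the reporting stage is designed optimally. This is the worst-case information bottleneck curve at a given prior and a given mutual information.

Our main result identifies the hardest judgments to articulate: they are unordered lists of candidate values. For every prior and every integer trade-off parameter $n$, the worst-case bottleneck objective equals the least total correlation of a sufficiently informative list of length $n$. This determines the guaranteed throughput within a factor $1+1/k$, where $k$ is at least the integer part of the exponentiated equivocation. It also gives exact limits for weak cognition and for large value sets.

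Consequences include the sharp bound on mutual information under a strong data processing constant $1/n$, for all finite alphabets, and the exact worst-case signal left unextracted by an optimal KL-regularized learner. In the worst case, fitting channel noise is necessary from the first nat of signal onward.

## 1 Introduction

A person may know a good deal about what they want and still convey little of it. Cao (2025) separates these two limits. A cognitive stage turns a latent value $U$ into a judgment $H$, and an articulation stage turns $H$ into feedback $Y$. If the stages carry $C$ and $A$ nats, data processing gives $I(U;Y)\le\min\{C,A\}$. Both ends of Cao's performance interval are expressed through this minimum, and his Remark 1 cautions that it need not be achieved.

An interface designer also needs a bound in the other direction. Suppose that judgment holds at least $C$ nats about $U\sim P$, and that the designer may choose any articulation stage carrying at most $A$ nats. The amount certain to arrive is
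$$
\Gamma_P(C,A)=\inf_{I(U;H)\ge C}\ \ \max_{I(H;Y)\le A}\ I(U;Y).
$$
The infimum ranges over judgments on alphabets of any finite size, and the inner problem is an information bottleneck.

We reduce the outer problem to one family. In a *list stage*, the judgment is an unordered list of $n$ candidates and $U$ is a uniformly random entry. Let $J_n(C)$ be the least total correlation of such a list whose entries have law $P$ and which carries at least $C$ nats about $U$. This is a finite convex program. A lower bound valid for all stages (Sec. 4) meets an upper bound for lists (Sec. 5), giving
$$
\min_{I(U;H)\ge C}\ \max_{Y}\ \big[\,n\,I(U;Y)-I(H;Y)\,\big]=J_n(C),\qquad n=1,2,\dots
$$
From this identity we obtain the throughput interval (Sec. 6):
$$
\frac{k}{k+1}\,\inf_{n}\frac{J_n(C)+A}{n}\ \le\ \Gamma_P(C,A)\ \le\ \inf_{n}\frac{J_n(C)+A}{n}.
$$
Here $k\ge\lfloor e^{\mathsf h(P)-C}\rfloor$, where $\mathsf h$ is entropy. The ends never differ by more than a factor of two. Their ratio tends to one as $C\to0$, and also as the equivocation $\mathsf h(P)-C$ grows.

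The guarantee can be far below the minimum of the capacities. For $M$ equally likely values and $C=A=\frac12\log M$, the minimum diverges, while $\Gamma_P(C,A)\sim(\log M)/(2\sqrt M)$. Section 7 proves this and applies the identity to learners.

## 2 Related Work

**Bottleneck Curves and Worst-Case Channels.** The inner maximization is due to Witsenhausen and Wyner (1975) and Tishby et al. (2000). Dikshtein et al. (2022) study a compound version, in which both marginals are fixed and one encoder must serve a class of channels. In our problem the judgment alphabet is unrestricted and the encoder may depend on the channel.

The closest worst-case question is the information distillation problem of Bhatt et al. (2021), which fixes $I(U;H)$ and limits the number of output symbols. Their quantizers give lower bounds on $\Gamma_P$, but at fixed $A$ the fraction they guarantee vanishes as $C\to0$. We find the exact limiting fraction under an information budget, and it is positive. Kartowsky and Tal (2017) and Hirche and Winter (2026) bound additive losses in terms of alphabet sizes.

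**Strong Data Processing.** The constant $s^*=\sup_Y I(U;Y)/I(H;Y)$ is the initial slope of the bottleneck curve (Ahlswede and Gács, 1976; Anantharam et al., 2013a). Anantharam et al. (2013b) conjectured the largest mutual information compatible with a given $s^*$ when both variables are binary, and Guo (2026) proved the conjecture. We solve the corresponding problem for all finite alphabets and every prescribed prior, at each level $1/n$. The extremizer is different, and our result does not imply Guo's.

**Ideas Used in the Proofs.** Lemma 2 uses the standard variational bounds and Gibbs encoder of bottleneck algorithms (Blahut, 1972; Tishby et al., 2000; Alemi et al., 2017). Slonim and Weiss (2002) related the bottleneck to likelihood in multinomial mixtures. The total correlation identity in Lemma 3 is familiar from Ver Steeg and Galstyan (2014). Mixture representations of tilted multinomial laws have been studied for mean-field ferromagnets (Liggett et al., 2007) and, with possibly signed weights, for normalized maximum likelihood (Barron et al., 2014). To our knowledge, the reduction of arbitrary channels to lists and the resulting extremal formulas are new.

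## 3 Problem Setup

We fix a context $S=s$ and omit it from the notation. The value $U$ has a full-support prior $P$ on $[M]$, where $M\ge2$, and we put $d=M-1$. Judgments, reports and learner outputs have finite alphabets of unrestricted size. Logarithms are natural.

### 3.1 Stages and Throughput

A *cognitive stage* $W$ is a kernel from $U$ to $H$. Its posterior $p_H=\Pr(U=\cdot\mid H)$ is a random point of the probability simplex, with
$$
\mathbb E\,p_H=P,\qquad I(U;H)=\mathbb E\,\mathrm{KL}(p_H\|P).
$$

**Definition 1 (Guaranteed Throughput).** Maximizing over Markov chains $U\to H\to Y$, set
$$
g_W(A)=\max_{I(H;Y)\le A}I(U;Y),\qquad F_\beta(W)=\max_Y\big[\beta I(U;Y)-I(H;Y)\big].
$$
For $0<C\le\mathsf h(P)$ and $A>0$, set $\Gamma_P(C,A)=\inf\{g_W(A):I(U;H)\ge C\}$.

In Cao's terminology, the cognitive family is $\{W\}$ and the articulation family consists of all kernels with $I(H;Y)\le A$.

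Both maxima are attained, and $g_W$ is concave and nondecreasing (Witsenhausen and Wyner, 1975). Also $0\le g_W(A)\le A$, and $g_W(A)=I(U;H)$ for large $A$. The slopes of $g_W$ therefore lie in $[0,1]$, and its supporting lines give
$$
g_W(A)=\inf_{\beta\ge1}\frac{F_\beta(W)+A}{\beta}.\tag{1}
$$
The function $F_\beta(W)$ is nonnegative and nondecreasing in $\beta$.

### 3.2 Lists and Information Functionals

Let $\mathcal T_n$ be the set of types, or empirical distributions, of $n$ elements of $[M]$. Let $\pi_n$ be the law of the type of $n$ independent draws from $P$.

**Definition 2 (List Stage).** Let $\nu$ be a law on $\mathcal T_n$ with mean $P$. The stage $W_\nu$ is given by the following joint law. Draw $H\sim\nu$, draw $X^n$ uniformly among sequences of type $H$, and put $U=X_L$ for an independent uniform index $L\in[n]$.

For this stage $p_H=H$, and each $X_i$ has law $P$. Since $P^{\otimes n}$ is also uniform on each type class,
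$$
\mathrm{KL}(\nu\|\pi_n)=\mathrm{KL}(P_{X^n}\|P^{\otimes n})=\sum_i\mathsf h(X_i)-\mathsf h(X^n).\tag{2}
$$
This is the total correlation of the list.

**Definition 3 (Exponential Cones).** Let $\mathcal E$ be the uniform closure, on the simplex, of the finite sums $p\mapsto\sum_jw_je^{\langle t_j,p\rangle}$ with $w_j\ge0$ and $t_j\in\mathbb R^M$. Let $\mathcal K$ be the uniform closure of the sums of an affine function and an element of $\mathcal E$.

**Lemma 1 (Properties of the Cones).**

(a) If $\Phi\in\mathcal K$, then $e^\Phi\in\mathcal E$.

(b) If $\ell$ is linear and nonnegative on the simplex, then $\ell\log\ell$, $\ell^2$ and $-\sqrt\ell$ belong to $\mathcal K$. In particular, $\mathrm{KL}(\cdot\|P)\in\mathcal K$.

*Proof.* (a) The set $\mathcal E$ is a closed convex cone, is closed under products, and contains the exponential of every affine function. For affine $\alpha$ and $G\in\mathcal E$, it therefore contains $e^{\alpha+G}=e^\alpha\sum_jG^j/j!$. Exponentiation preserves uniform convergence of bounded functions, which gives the claim for all of $\mathcal K$.

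(b) Each of the functions $f(x)=x\log x,\ x^2,\ -\sqrt x$ satisfies $f''(x)=\int_{[0,\infty)}e^{-tx}\,\sigma(dt)$ for $x>0$, with $\sigma$ a positive measure. The measures are $dt$, $2\delta_0$, and a positive multiple of $\sqrt t\,dt$. For $\eta>0$, integrating twice gives
$$
f(x+\eta)=f(\eta)+f'(\eta)x+\int\frac{e^{-tx}-1+tx}{t^2}\,e^{-\eta t}\,\sigma(dt).
$$
The fraction is read as its limit $x^2/2$ at $t=0$. It is jointly continuous and lies in $[0,x^2/2]$, and the measure $e^{-\eta t}\sigma(dt)$ is finite. On bounded intervals of $x\ge0$, the integral is thus a uniform limit of finite positive sums with nodes $t>0$. Hence $f(\ell+\eta)\in\mathcal K$. Let $\eta\downarrow0$. ∎

By (b), the $\chi^2$ and squared Hellinger informations also have the form $\mathbb E\,\Phi(p_H)$ with $\Phi\in\mathcal K$. So does $I(V;H)$ for any attribute $V$ generated from $U$ by a fixed kernel, because the posterior of $V$ is linear in $p_H$.

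## 4 Lower Bounds for Arbitrary Judgments

Every functional in $\mathcal K$ yields a way to articulate a judgment. Its performance is measured by comparing the judgment with $n$ independent draws from the prior.

**Lemma 2 (Articulation from a Functional).** For every stage $W$, every integer $n\ge1$ and every $\Phi\in\mathcal K$,
$$
F_n(W)\ \ge\ \mathbb E\,\Phi(p_H)-\log\mathbb E_{\pi_n}e^{\Phi}.\tag{3}
$$

*Proof.* By Lemma 1(a), $e^\Phi$ is a uniform limit of finite sums $G(p)=\sum_jw_je^{\langle t_j,p\rangle}$ with $w_j>0$. It is also bounded away from zero. It therefore suffices to prove (3) with $\log G$ in place of $\Phi$.

Put
$$
z_j=\sum_uP(u)e^{t_j(u)/n},\qquad Q_j(u)=\frac{P(u)e^{t_j(u)/n}}{z_j}.
$$
Independence of the $n$ draws gives $\mathbb E_{\pi_n}e^{\langle t_j,p\rangle}=z_j^n$. Hence $Z:=\mathbb E_{\pi_n}G=\sum_jw_jz_j^n$, and $q_j=w_jz_j^n/Z$ is a probability vector. Use the articulation kernel
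$$
\kappa(j\mid H)=\frac{w_je^{\langle t_j,p_H\rangle}}{G(p_H)}.
$$
The Markov property gives $\mathbb E\,t_Y(U)=\mathbb E\langle t_Y,p_H\rangle$. Nonnegativity of relative entropy then gives
$$
nI(U;Y)\ \ge\ n\,\mathbb E\log\frac{Q_Y(U)}{P(U)}=\mathbb E\langle t_Y,p_H\rangle-n\,\mathbb E\log z_Y
$$
and
$$
I(H;Y)\ \le\ \mathbb E\log\frac{\kappa(Y\mid H)}{q_Y}=\mathbb E\langle t_Y,p_H\rangle-n\,\mathbb E\log z_Y-\mathbb E\log G(p_H)+\log Z.
$$
Subtracting proves the claim. ∎

## 5 Upper Bounds for Lists

A report about a list cannot single out the true value. Its information is shared among all $n$ entries, and only dependence between the entries reduces this cost.

**Lemma 3 (Total Correlation Ceiling).** Every list stage of length $n$ satisfies $F_n(W_\nu)\le\mathrm{KL}(\nu\|\pi_n)$. A report $Y$ attains this bound if $X_1,\dots,X_n$ are conditionally independent given $Y$.

*Proof.* Generate $Y$ from $H$ alone, so that $I(H;Y)=I(X^n;Y)$. By exchangeability, each pair $(X_i,Y)$ has the law of $(U,Y)$. Therefore
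$$
nI(U;Y)-I(H;Y)=\Big[\sum_i\mathsf h(X_i)-\mathsf h(X^n)\Big]-\Big[\sum_i\mathsf h(X_i\mid Y)-\mathsf h(X^n\mid Y)\Big].
$$
The first bracket is (2). The second is nonnegative and vanishes under conditional independence. ∎

## 6 The Throughput Interval

### 6.1 Lists Are the Hardest Judgments

Minimax duality joins the two bounds. Every judgment can be replaced by a list that is at least as informative, for all functionals in $\mathcal K$ at once, and is no easier to articulate at parameter $n$.

**Theorem 1 (Reduction to Lists).** For every stage $W$ and every integer $n\ge1$, there is a law $\nu$ on $\mathcal T_n$ with mean $P$ such that
$$
\mathbb E_\nu\Phi\ \ge\ \mathbb E\,\Phi(p_H)\quad\text{for all }\Phi\in\mathcal K,
$$
and
$$
F_n(W_\nu)\ \le\ \mathrm{KL}(\nu\|\pi_n)\ \le\ F_n(W).
$$

*Proof.* For any law $\nu$ on $\mathcal T_n$ and any $\Phi\in\mathcal K$, let
$$
\mathcal L(\nu,\Phi)=\mathrm{KL}(\nu\|\pi_n)+\mathbb E\,\Phi(p_H)-\mathbb E_\nu\Phi.
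$$
This function is continuous and convex in $\nu$, which ranges over a compact convex set. It is continuous and affine in $\Phi$, which ranges over a convex set. Under these conditions, Sion's (1958) minimax theorem allows the minimum and supremum to be exchanged. The Gibbs variational formula and Lemma 2 give
$$
\min_\nu\sup_\Phi\mathcal L=\sup_\Phi\min_\nu\mathcal L=\sup_\Phi\big[\mathbb E\,\Phi(p_H)-\log\mathbb E_{\pi_n}e^\Phi\big]\le F_n(W).
$$

Take a minimizing $\nu$. Because $\mathcal K$ is a cone and $\sup_\Phi\mathcal L(\nu,\Phi)$ is finite, we have $\mathbb E\,\Phi(p_H)\le\mathbb E_\nu\Phi$ for every $\Phi\in\mathcal K$. The choices $\Phi(p)=\pm p(u)$ show that $\nu$ has mean $P$. The choice $\Phi=0$ gives $\mathrm{KL}(\nu\|\pi_n)\le F_n(W)$. Lemma 3 supplies the remaining inequality. ∎

Define
$$
J_n(C)=\min\big\{\mathrm{KL}(\nu\|\pi_n):\ \mathbb E_\nu p=P,\ \ \mathbb E_\nu\mathrm{KL}(p\|P)\ge C\big\}.\tag{4}
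$$
The program is feasible, since a list of $n$ copies of $U$ carries $\mathsf h(P)$ nats. Applying the same minimax exchange to its Lagrangian gives the dual form
$$
J_n(C)=\sup_{\lambda\ge0,\ t\in\mathbb R^M}\Big\{\lambda nC-\log\mathbb E_{\pi_n}\exp\big(\lambda n\,\mathrm{KL}(p\|P)+\langle t,p-P\rangle\big)\Big\}.\tag{5}
$$

**Theorem 2 (Exact Worst-Case Objective).** For every prior $P$, every $0<C\le\mathsf h(P)$ and every integer $n\ge1$,
$$
\min_{W:\ I(U;H)\ge C}F_n(W)=J_n(C).
$$
The minimum is attained by a list stage of length $n$.

*Proof.* Suppose $I(U;H)\ge C$. By Lemma 1(b), the law given by Theorem 1 is feasible in (4), so $F_n(W)\ge J_n(C)$. Conversely, if $\nu$ solves (4), then $W_\nu$ carries at least $C$ nats, and $F_n(W_\nu)\le J_n(C)$ by Lemma 3. ∎

For example, take $P$ uniform and $n=2$. Put $c=1-(\log M-C)/\log2$ and suppose $c\ge1/M$. The extremal list repeats its entry with probability $c$, and $J_2(C)=\mathrm{KL}(\mathrm{Ber}(c)\|\mathrm{Ber}(1/M))$. For $M=2$ this stage is an erasure channel.

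### 6.2 Two-Sided Bounds

Let
$$
B_n(P)=\mathbb E_{\pi_n}\mathrm{KL}(p\|P)=\mathsf h(P)-\mathbb E_{\pi_n}\mathsf h(p).
$$
This is the downward bias of the plug-in entropy estimator on $n$ samples. It satisfies $B_1(P)=\mathsf h(P)$ and $0<B_n(P)\le\log(1+d/n)$, the upper bound being due to Paninski (2003). By (4), $J_n(C)=0$ exactly when $C\le B_n(P)$. Define
$$
k=k(P,C)=\max\{n:\ B_n(P)\ge C\}.
$$
A type of $n$ elements has entropy at most $\log n$, so
$$
k\ \ge\ \lfloor e^{\mathsf h(P)-C}\rfloor\ \ge\ 1.\tag{6}
$$
Since every $B_n(P)$ is positive, $k\to\infty$ as $C\downarrow0$ with $P$ fixed.

**Theorem 3 (Throughput Interval).** Let $\overline\Gamma_P(C,A)=\inf_{n\ge1}(J_n(C)+A)/n$. Then
$$
\frac{k}{k+1}\,\overline\Gamma_P(C,A)\ \le\ \Gamma_P(C,A)\ \le\ \overline\Gamma_P(C,A).
$$

*Proof.* For the upper bound, apply (1) with $\beta=n$ to the extremal stage of Theorem 2.

For the lower bound, let $I(U;H)\ge C$ and $\beta\ge1$. If $\beta\ge k$, put $n=\lfloor\beta\rfloor\ge k$. Then $F_\beta(W)\ge F_n(W)\ge J_n(C)$, so
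$$
\frac{F_\beta(W)+A}{\beta}\ \ge\ \frac{J_n(C)+A}{n+1}\ \ge\ \frac{k}{k+1}\,\overline\Gamma_P(C,A).
$$
If $\beta<k$, the left side is at least $A/k=(J_k(C)+A)/k\ge\overline\Gamma_P(C,A)$. Now use (1). ∎

The interval closes whenever $k\to\infty$. Appendix A evaluates two such limits.

**Theorem 4 (Exact Limits).**

(i) *Weak cognition.* For fixed $P$ and $A>0$,
$$
\lim_{C\downarrow0}\frac{\Gamma_P(C,A)}{C}=1-e^{-2A/(M-1)}.
$$

(ii) *Many values.* For uniform $P$ and fixed $C,a>0$,
$$
\lim_{M\to\infty}\Gamma_P(C,aM)=\inf_N\frac{a+\mathrm{KL}\big(\mathrm{Law}(N)\,\|\,\mathrm{Poi}(\mathbb EN)\big)}{\mathbb EN}.
$$
The infimum is over finitely supported $N\in\{0,1,2,\dots\}$ with $\mathbb EN>0$ and $\mathbb E[N\log(N/\mathbb EN)]\ge C\,\mathbb EN$.

Appendix B proves a closed-form bound that requires no optimization.

**Proposition 1 (Reverse Cascade Inequality).** For all $P$, $C$ and $A$ as in Definition 1,
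$$
e^{\Gamma_P(C,A)}-1\ \ge\ (e^C-1)\big(1-e^{-A/(M-1)}\big).
$$

**Remark 1 (Several Objectives).** Replace $I(U;H)\ge C$ by any feasible family of requirements $\mathbb E\,\Phi_j(p_H)\ge C_j$ with $\Phi_j\in\mathcal K$. One example is $I(V_j;H)\ge C_j$ for several attributes $V_j$. Theorems 2 and 3 hold with the same proofs when these requirements are imposed in (4). Here $k$ may be any integer for which $\pi_k$ satisfies them.

### 6.3 Scope and Limitations

Theorem 2 is exact at integer parameters. We do not determine the worst case between integers, which is the source of the factor $k/(k+1)$. The articulation stage may depend on the cognitive stage, and its budget is measured in mutual information, as in Cao's definition. The results concern the worst case within one context and make no claim about how often human judgment approaches it.

## 7 Implications for Feedback and Learning

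### 7.1 Implication I: Informative Judgments Can Be Nearly Inarticulable

The condition $F_n(W)=0$ says that $s^*\le1/n$: each nat about the value costs at least $n$ nats of articulation.

**Corollary 1 (Sharp Information Bound under Contraction).** For every prior $P$ and every integer $n\ge1$,
$$
\max\{I(U;H):\ U\sim P,\ s^*\le1/n\}=B_n(P).
$$
The list of $n$ independent draws attains the maximum. Under the same constraint, it also maximizes $\mathbb E\,\Phi(p_H)$ for every $\Phi\in\mathcal K$.

*Proof.* If $F_n(W)=0$, the law in Theorem 1 must be $\pi_n$. Conversely, $F_n(W_{\pi_n})=0$ by Lemma 3. ∎

For uniform binary $U$ and $s^*\le1/2$, the maximum is $\frac12\log2\approx0.347$. If $H$ must also be binary, Guo's theorem gives approximately $0.277$.

Taking $n=k$ in Theorem 3 and using (6) gives
$$
\Gamma_P(C,A)\ \le\ \frac{A}{\lfloor e^{\mathsf h(P)-C}\rfloor}.
$$
The cost of articulation can therefore be exponential in the uncertainty that cognition leaves behind.

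For uniform $P$ and $C=A=\frac12\log M$, this bound and Proposition 1 give $\Gamma_P(C,A)\sim(\log M)/(2\sqrt M)$. Consider a codebook whose decoding errors cost at least $\varepsilon+\Delta$, as in Cao's Theorem 1. The capacity form of that theorem gives a risk floor of about $(\varepsilon+\Delta)/2$. For the independent list of length $\lfloor\sqrt M\rfloor$, its mutual information form gives $(1-o(1))(\varepsilon+\Delta)$ for every admissible interface.

### 7.2 Implication II: An Exact Law for Signal Saturation

Cao suggests that optimization turns to channel regularities after the useful signal saturates. We can quantify both the saturation and its cost.

Let $(U_i,H_i)_{i\le m}$ be i.i.d., and let a learner produce $\theta$ from $\mathcal D=H^m$. Here $H_i$ is whatever label the learner sees, so $W$ may represent the whole feedback cascade. Call the learner *optimal at pressure $\beta$* if it maximizes
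$$
\beta I(U^m;\theta)-I(\mathcal D;\theta).\tag{7}
$$
Equivalently, it minimizes expected logarithmic loss for $U^m$ plus $1/\beta$ times the expected PAC–Bayes KL term, with the predictor and the prior optimized.

Let $\widehat B_n$ be the upper concave envelope of $Q\mapsto B_n(Q)$ on the simplex.

**Theorem 5 (Unextracted Signal).** Every learner that is optimal at an integer pressure $n\ge1$ satisfies
$$
I(U^m;\mathcal D)-I(U^m;\theta)\ \le\ m\,\widehat B_n(P)\ \le\ m\log\Big(1+\frac{M-1}{n}\Big).
$$
For every $P$, $n$ and $m$, some channel and some optimal learner attain the first bound.

The proof is in Appendix C. A pressure of order $M/\delta$ thus brings the signal within $\delta$ nats per label of saturation, for every label channel.

### 7.3 Implication III: Residual Information Is Needed before Saturation

Cao decomposes $I(\mathcal D;\theta)$ into the signal $I(U^m;\theta)$ and the residual $I(\mathcal D;\theta\mid U^m)$. For $r>0$, the signal guaranteed by a residual budget of $r$ nats per label is
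$$
\Psi_P(C,r)=\inf_{W:\ I(U;H)\ge C}\ \ \sup_{I(\mathcal D;\theta\mid U^m)\le mr}\ \frac1mI(U^m;\theta).
$$

**Theorem 6 (Signal per Residual Budget).** Let $\overline\Psi=\inf_{n\ge2}(J_n(C)+r)/(n-1)$. For every $m\ge1$,
$$
\frac{k-1}{k}\,\overline\Psi\ \le\ \Psi_P(C,r)\ \le\ \overline\Psi.
$$
Moreover, the independent list of length $k$ carries at least $C$ nats, and on this channel every learner satisfies
$$
I(\mathcal D;\theta\mid U^m)\ \ge\ (k-1)\,I(U^m;\theta).
$$

The proof is in Appendix C. When $k$ is large, almost everything that any learner stores from this channel is residual, however far the signal is from saturation. A large residual is therefore not by itself evidence of over-optimization, and a cap on the residual can also cap the signal.

## 8 Conclusion

The judgments that are hardest to articulate are exchangeable lists, and their total correlation gives the exact worst-case bottleneck objective at every integer parameter. This determines the throughput guaranteed by two stage capacities within a factor $1+1/k$. It also gives sharp laws for contraction and saturation, and two-sided bounds on the residual needed for learning. The exact worst case at non-integer parameters remains open.

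## Appendix A: The Exact Limits

In both parts of Theorem 4 we have $k\to\infty$. By Theorem 3, it suffices to prove the limits for $\overline\Gamma_P$.

### A.1 Weak Cognition

Under $\pi_n$, put $V_n=n\,\mathrm{KL}(p\|P)$ and $Z_n=\sqrt n\,(p-P)$. The central limit theorem and a Taylor expansion give
$$
(V_n,Z_n)\ \Rightarrow\ \Big(\tfrac12\sum_uZ(u)^2/P(u),\ Z\Big),\qquad Z\sim\mathcal N\big(0,\operatorname{diag}P-PP^\top\big).
$$
Agrawal (2020, Theorem I.3) proves that $\mathbb Ee^{\lambda V_n}\le(1-\lambda)^{-d}$ for all $n$ and all $0\le\lambda<1$. Pinsker's inequality gives $\|Z_n\|_1\le\sqrt{2V_n}$. Applying Agrawal's bound with a slightly larger $\lambda$ shows that $e^{\lambda V_n+\langle t,Z_n\rangle}$ is uniformly integrable. For $0\le\lambda<1$, a Gaussian integral now gives
$$
\Lambda_n(\lambda,t):=\log\mathbb Ee^{\lambda V_n+\langle t,Z_n\rangle}\ \longrightarrow\ -\frac d2\log(1-\lambda)+\frac{\operatorname{Var}_P(t)}{2(1-\lambda)}.
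$$
By (5), $J_n(C)=\sup_{\lambda\ge0,\,t}[\lambda nC-\Lambda_n(\lambda,t)]$. Adding a constant to $t$ has no effect, so we restrict to $\langle t,P\rangle=0$. Put $\lambda_*=1-e^{-2A/d}$.

*Lower bound.* Fix $0<\lambda<\lambda_*$. There is $n_0$ such that $\Lambda_n(\lambda,0)\le A$ for $n\ge n_0$. For those $n$, we have $(J_n(C)+A)/n\ge\lambda C$. For $n<n_0$, the ratio is at least $A/n_0$, which exceeds $\lambda C$ when $C$ is small. Hence $\liminf\overline\Gamma_P/C\ge\lambda_*$.

*Upper bound.* Put $b=\frac d2e^{2A/d}$ and $n=\lfloor b/C\rfloor$. As $C\downarrow0$, the concave functions $\lambda nC-\Lambda_n(\lambda,t)$ converge on $0<\lambda<1$ to
$$
\lambda b+\frac d2\log(1-\lambda)-\frac{\operatorname{Var}_P(t)}{2(1-\lambda)}.
$$
Concavity makes the convergence locally uniform. The limit has the unique maximizer $(\lambda_*,0)$, with value $\lambda_*b-A$.

On the boundary of a small ball around this point, the approximating functions are eventually smaller than at its center. By concavity, their global suprema are then attained inside the ball. Thus $J_n(C)\to\lambda_*b-A$, and $(J_n(C)+A)/(nC)\to\lambda_*$. ∎

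### A.2 Many Values

Let $\gamma$ be the infimum in Theorem 4(ii). It is finite, because $N\sim\mathrm{Ber}(e^{-C})$ is feasible.

Identify a type $p$ with its count vector $np$, and put $b=n/M$. Then $\pi_n$ is $\mathrm{Poi}(b)^{\otimes M}$ conditioned on the total being $n$. This event has probability $e^{-n}n^n/n!\ge1/(e\sqrt n)$.

*Lower bound.* Let $\nu$ solve (4), and let $N$ be the count at a uniformly random coordinate. Then
$$
\mathbb EN=b,\qquad\mathbb E[N\log(N/b)]=b\,\mathbb E_\nu\mathrm{KL}(p\|P)\ge Cb,
$$
so $N$ is feasible. Relative entropy against a product measure is superadditive, and it is convex in its first argument. Therefore
$$
J_n(C)\ \ge\ \mathrm{KL}\big(\nu\|\mathrm{Poi}(b)^{\otimes M}\big)-\log(e\sqrt n)\ \ge\ M\,\mathrm{KL}\big(\mathrm{Law}(N)\|\mathrm{Poi}(b)\big)-\log(e\sqrt n).
$$
It follows that $(J_n(C)+aM)/n\ge\gamma-n^{-1}\log(e\sqrt n)$. Since $J_k(C)=0$, only $n\ge k$ matter in the infimum defining $\overline\Gamma_P$. The error therefore tends to zero uniformly.

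*Upper bound.* Fix a feasible $N$. Replacing it by zero with probability $\eta$ increases $\mathbb E[N\log(N/\mathbb EN)]/\mathbb EN$ by $-\log(1-\eta)$ and changes the objective continuously. We may thus assume that the constraint is strict.

Choose vectors in $(\operatorname{supp}N)^M$ whose histograms $\mu_M$ converge to $\mathrm{Law}(N)$. Let $n$ be the sum of the chosen vector, and let $\nu$ be uniform on its set $O$ of coordinate permutations. Then $\nu$ has mean $P$ and is feasible in (4) for large $M$. Both $\pi_n$ and the Poisson product law are constant on $O$. The standard lower bound on the probability of a type class gives
$$
J_n(C)\le-\log\pi_n(O)\le-\log\mathrm{Poi}(b)^{\otimes M}(O)\le M\,\mathrm{KL}\big(\mu_M\|\mathrm{Poi}(b)\big)+|\operatorname{supp}N|\log(M+1).
$$
Add $aM$ and divide by $n=bM$. Since $b\to\mathbb EN$, the upper limit is at most the objective at $N$. ∎

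## Appendix B: Conditioning on an Optimal Report

**Lemma 4 (No Conditional Gain).** Suppose $T$ attains $F_\beta(W)$. For every $y$ with $\Pr(T=y)>0$, the law of $(U,H)$ given $T=y$ has $F_\beta=0$.

*Proof.* Otherwise, on the event $T=y$, generate from $H$ a second report with positive conditional objective, and make that report constant elsewhere. By the chain rule, the pair of reports has a larger objective than $T$. ∎

The next lemma rests on the familiar fact that $s^*$ dominates squared maximal correlation (Ahlswede and Gács, 1976).

**Lemma 5 (Variance Bound).** If a pair with any prior $Q$ on $[M]$ has $F_\beta=0$ for some real $\beta>0$, then $I(U;H)\le\log(1+d/\beta)$.

*Proof.* Let $v_u=\operatorname{Var}p_H(u)$. If $v_u>0$, define a binary report by
$$
\Pr(Y=\pm1\mid H)=\tfrac12\big(1\pm\eta\,(p_H(u)-Q(u))\big).
$$
As $\eta\to0$,
$$
I(H;Y)=\frac{\eta^2v_u}{2}+o(\eta^2),\qquad I(U;Y)\ge I(\mathbf 1\{U=u\};Y)=\frac{\eta^2v_u^2}{2Q(u)(1-Q(u))}+o(\eta^2).
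$$
Thus $F_\beta=0$ forces $v_u\le Q(u)(1-Q(u))/\beta$. By Jensen's inequality,
$$
e^{I(U;H)}\le\mathbb E\frac{p_H(U)}{Q(U)}=1+\sum_{Q(u)>0}\frac{v_u}{Q(u)}\le1+\frac d\beta.\qquad∎
$$

**Proof of Proposition 1.** Fix $W$ with $I_0=I(U;H)\ge C$, and put $D(x)=I_0-g_W(x)$. If $D(A)=0$, the desired bound on $g_W(A)$ is immediate. Otherwise $D$ is positive and Lipschitz on $[0,A]$.

For almost every $x\in(0,A)$, the derivative $g_W'(x)$ exists. It is positive, because $g_W$ is concave and eventually reaches $I_0$. A report $T$ attaining $g_W(x)$ then attains $F_\beta(W)$ for $\beta=1/g_W'(x)$. Lemmas 4 and 5 give
$$
D(x)=I(U;H\mid T)\le\log\big(1+d\,g_W'(x)\big).
$$
Consequently, almost everywhere,
$$
\big(\log(1-e^{-D})\big)'=-\frac{g_W'}{e^D-1}\le-\frac1d.
$$
Integration gives $1-e^{-D(A)}\le(1-e^{-I_0})e^{-A/d}$. Multiplying by $e^{I_0}$ and rearranging,
$$
e^{g_W(A)}-1\ge(e^{I_0}-1)(1-e^{-A/d}).
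$$
Use $I_0\ge C$ and take the infimum over $W$. ∎

## Appendix C: From One Label to a Dataset

We use the standard single-letterization of the bottleneck. Put $T_i=(\theta,U^{i-1})$. Given $H_i$, the value $U_i$ is independent of the other pairs and of the learner's randomness, so $U_i\to H_i\to T_i$. Also, $U^{i-1}$ is independent of $(H_i,\theta)$ given $H^{i-1}$. The chain rule gives
$$
I(U^m;\theta)=\sum_iI(U_i;T_i),\qquad I(\mathcal D;\theta)=\sum_iI(H_i;\theta,H^{i-1},U^{i-1})\ge\sum_iI(H_i;T_i).
$$
Therefore
$$
\beta I(U^m;\theta)-I(\mathcal D;\theta)\ \le\ m\,F_\beta(W).\tag{8}
$$
Applying an optimal kernel to each label separately attains (8). Hence, for any maximizer of (7), every $T_i$ attains $F_\beta(W)$.

**Proof of Theorem 5.** Let $T$ attain $F_n(W)$, and write $Q_y=\Pr(U=\cdot\mid T=y)$. Apply Lemma 4 and Corollary 1 on the support of each $Q_y$, the case of a point mass being trivial. This gives
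$$
I(U;H)-I(U;T)=I(U;H\mid T)\le\mathbb E\,B_n(Q_T)\le\widehat B_n(P).
$$
Summing over $T_1,\dots,T_m$ proves the first bound. The second holds because $B_n(Q)\le\log(1+d/n)$ for every $Q$.

For sharpness, $B_n$ is continuous on the simplex. Carathéodory's theorem therefore gives a finite-valued $T$ and distributions $Q_T$ with
$$
\mathbb EQ_T=P,\qquad \mathbb EB_n(Q_T)=\widehat B_n(P).
$$
Given $T$, draw $X_1,\dots,X_n$ independently from $Q_T$. Let $H$ be their type and $U$ a uniformly random entry.

Given $(H,T)$, the sequence $X^n$ is uniform on its type class. So this is a list stage, and $T$ is distributed as a report generated from $H$ alone. By Lemma 3, $T$ attains $F_n$. Finally, $I(U;H\mid T)=\mathbb EB_n(Q_T)=\widehat B_n(P)$. Use this report on each label. ∎

**Proof of Theorem 6.** Substitute the signal–residual decomposition into (8). On the extremal list of Theorem 2,
$$
(n-1)\,I(U^m;\theta)\ \le\ m\,J_n(C)+I(\mathcal D;\theta\mid U^m).
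$$
This proves the upper bound. Taking $n=k$, for which $J_k(C)=0$ and the extremal law is $\pi_k$, proves the last assertion.

The lower bound is trivial for $k=1$. For $k\ge2$, put $\psi=\frac{k-1}{k}\overline\Psi$ and fix $W$ with $I(U;H)\ge C$. If $\beta\ge k$ and $n=\lfloor\beta\rfloor$, then
$$
F_\beta(W)+r\ \ge\ J_n(C)+r\ \ge\ (n-1)\overline\Psi\ \ge\ n\psi\ \ge\ (\beta-1)\psi.
$$
If $1\le\beta<k$, then $F_\beta(W)+r\ge r\ge(k-1)\overline\Psi\ge(\beta-1)\psi$.

By (1), it follows that $g_W(\psi+r)\ge\psi$. There is thus a report $T$ with $I(U;T)\ge\psi$ and
$$
I(H;T\mid U)=I(H;T)-I(U;T)\le r.
$$
Applying it to each label gives the required learner. ∎
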